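\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{Strong Converse and Second-Order Rates \\ for Adaptive Group Testing \\ at Prevalence Above $1-1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless adaptive group testing of $n$ items, each independently defective with a fixed probability $p>1-1/\sqrt2\approx0.293$. We prove a strong converse, for all algorithms, at the true threshold number of tests, which exceeds the counting bound unless $p=1/2$. We find the exact exponent of the best success probability on an explicit interval below the threshold, and its limiting shape at the threshold. That shape is Gaussian below Ungar's cutoff $(3-\sqrt5)/2$, half-Gaussian at the cutoff, and geometric above it.
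\end{abstract}

\section{Introduction}

In group testing, some of $n$ items are defective, and we must find out which by testing pools of items. A test reports only whether its pool contains a defective. The problem goes back to Dorfman's scheme for screening blood samples \cite{dorfman}, and is surveyed in \cite{survey}. Here the tests are \emph{adaptive}, so each pool may depend on earlier results. We work in the \emph{linear regime}: each item is independently defective with a probability $p$ that does not depend on $n$.

Aldridge \cite{aldridge} studied this model with a fixed budget of $T$ tests and a small probability of error. He showed that, for $p\le 1/2$, binary splitting comes within five per cent of the counting bound $nH(p)$, where $H$ is the binary entropy. This paper asks how likely the \emph{best} algorithm is to succeed on a given budget. Two kinds of converse are known:
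\begin{itemize}
\item \emph{Counting converses.} The success probability vanishes if $T/n$ stays below $H(p)$ by a fixed amount \cite{BJA,johnson}. These arguments apply to arbitrary yes/no questions, so they cannot reach a threshold above $H(p)$.
\item \emph{Average-case converses.} Ungar \cite{ungar} proved that individual testing minimises the expected number of tests when
\[ p\ge p^*:=\frac{3-\sqrt5}{2}\approx 0.382 . \]
Yao and Hwang \cite{YH} proved that testing in pairs does so among the \emph{nested} algorithms of Sobel and Groll \cite{sobel} when $1-1/\sqrt2\le p\le p^*$.
\end{itemize}

An average-case converse does not stop an algorithm from gambling. It might finish well ahead of the optimal average half of the time, and pay for this the other half. To rule that out is to prove a \emph{strong converse}. Gambling does help to some extent. At $p=0.4$, individual testing is optimal on average, and with $n-j$ tests it succeeds with probability $0.6^j$. Yet we will see that the optimum tends to $0.9^j$ as $n\to\infty$.

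Our results hold for $p>1-1/\sqrt2$, with no restriction on the algorithm:
\begin{itemize}
\item There is a threshold $A(p)$ such that the best success probability tends to $1$ when $T/n$ tends to a limit above $A(p)$, and decays exponentially when the limit is below $A(p)$. We find the exact exponent on an explicit interval. (Theorem \ref{thm:exp})
\item We find the limiting success probability across the threshold. The transition takes order $\sqrt n$ tests for $p\le p^*$, and a bounded number of tests for $p>p^*$. (Theorem \ref{thm:second})
\end{itemize}

The threshold is the one reached in \cite{aldridge} with pools of size one or two. The distribution of the number of tests used by pairwise testing has been studied by Skorniakov and \v{C}i\v{z}ikovien\.{e} \cite{SC}, and our achievability arguments are standard. The contribution is in the converses. They rest on a weighted Kraft inequality (Theorem \ref{thm:kraft}), which uses powers of probabilities as in Campbell's coding theorem \cite{campbell}, together with the structure of pooled tests.

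We prove nothing for $p\le1-1/\sqrt2$, and we do not determine the exponent far below the threshold.

\section{Definitions and main results}

We write $q=1-p$. Logarithms are natural, except in $H(p)$, and $\Phi$ is the standard normal distribution function. Following \cite{aldridge}, we call $T/n$ the \emph{aspect ratio}.

\begin{definition}
We write $P^*(n,T)$ for the largest probability with which an adaptive algorithm, using at most $T$ tests on $n$ items, outputs exactly the defective set.
\end{definition}

Randomisation cannot raise this probability, so all algorithms below are deterministic. Put
\[ A=A(p)=\min\left\{1,\frac{2-q^2}{1+q}\right\}; \]
the minimum equals $1$ exactly when $p\ge p^*$. For $z>0$, let $\rho=\rho(z)$ be the positive root of
\begin{equation}\label{eq:rho}
\rho^2=zq^2+z^2p\rho+z^2pq ,
\end{equation}
and let
\[ a(z)=\frac{2-zq^2/\rho^2}{2-z^2p/\rho}. \]
Define $z_-$ and $z_+$ by
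\[ z_-\big(1+\sqrt{2z_-}\big)=\frac qp,\qquad z_+=\min\left\{1,\frac{q^2}{p}\right\}. \]
For $1-1/\sqrt2<p<1/2$ we have $1/2<z_-<z_+\le1$.

\begin{theorem}\label{thm:exp}
Let $1-1/\sqrt2<p<1/2$. For all $n$ and $T$, and all $z\in[z_-,z_+]$,
\begin{equation}\label{eq:main}
P^*(n,T)\le\rho(z)^nz^{-T}.
\end{equation}
Suppose $T/n\to a$. If $a>A$, then $P^*(n,T)\to1$. If $a<A$, then $P^*(n,T)\to0$ exponentially fast. If $a(z_-)\le a\le A$, then
\begin{equation}\label{eq:exponent}
-\frac1n\log P^*(n,T)\to\max_{z_-\le z\le z_+}\big(a\log z-\log\rho(z)\big).
\end{equation}
\end{theorem}

For example, at $p=1/3$ the threshold is $A=14/15\approx0.933$, while $H(p)\approx0.918$. Formula \eqref{eq:exponent} then holds down to $a(z_-)\approx0.874$.

The next result describes the transition. For $p\le p^*$, let
\[ V=\frac{q^2(1-2A)^2+p(2-A)^2+pq(2-2A)^2}{1+q}. \]

\begin{theorem}\label{thm:second}
Fix $p>1-1/\sqrt2$, and let $n\to\infty$.
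\begin{enumerate}
\item If $p<p^*$ and $T=An+\beta\sqrt n+o(\sqrt n)$, then
\[ P^*(n,T)\to\Phi\big(\beta/\sqrt V\big). \]
\item If $p=p^*$ and $T=n+\beta\sqrt n+o(\sqrt n)$ with $\beta<0$, then
\[ P^*(n,T)\to2\Phi\big(\beta/\sqrt V\big). \]
\item If $p^*<p<1/2$, then for each fixed $j\ge0$,
\[ P^*(n,n-j)\to(q^2/p)^j , \]
and the limit is an upper bound for every $n\ge j$.
\item If $p\ge1/2$, then $P^*(n,n-j)=p^j$ for all $0\le j\le n$.
\end{enumerate}
\end{theorem}

Part 4 is elementary, and is included to complete the range.

\section{Algorithm and achievability}

We use pairwise testing \cite{ungar,YH}, which is the algorithm of \cite{aldridge} with pools of size $2$.

\begin{algorithm}\label{alg}
Repeat the following round while at least two items are unclassified. Then test any remaining item.
\begin{enumerate}
\item Test two unclassified items $x,y$ together. If the test is negative, both are nondefective.
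\item Otherwise, test $x$.
\begin{enumerate}
\item If the test is positive, $x$ is defective, and $y$ stays unclassified.
\item If it is negative, $x$ is nondefective and $y$ is defective.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\smallskip

The rounds are independent. In each one, the pair (tests used, items classified) is $(1,2)$, $(2,1)$ or $(2,2)$, with probabilities $q^2$, $p$ and $pq$. By the law of large numbers, either Algorithm \ref{alg} or individual testing succeeds with probability tending to $1$ when $a>A$.

For the exponent, change the three probabilities to
\[ zq^2/\rho^2,\qquad z^2p/\rho,\qquad z^2pq/\rho^2, \]
which sum to $1$ by \eqref{eq:rho}. Under the new law, the algorithm uses $a(z)n+o(n)$ tests with high probability. Each such run has original probability $\rho^nz^{-a(z)n}e^{o(n)}$ times its new probability. We can save $o(n)$ tests by guessing $o(n)$ items, at the cost of a factor $e^{-o(n)}$. Hence
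\begin{equation}\label{eq:ach}
P^*(n,T)\ge\rho(z)^nz^{-an}e^{-o(n)}
\end{equation}
when $a=a(z)$. By continuity, every $a\in[a(z_-),a(z_+)]$ arises from some $z\in[z_-,z_+]$. For $p\le p^*$ we have $a(z_+)=A$. For $p>p^*$ we have $\rho(z_+)=z_+$. Running Algorithm \ref{alg} on a suitable fraction of the items, and testing the rest individually, then gives \eqref{eq:ach} with $z=z_+$ for every $a\in[a(z_+),1]$.

For Theorem \ref{thm:second}, the lower bound in part 1 is the central limit theorem for renewal-reward processes. In parts 2 and 3, follow the number of tests used minus the number of items classified. This is a random walk that steps down with probability $q^2$ and up with probability $p$. As soon as it reaches $T-n$, switch to individual testing, which then finishes within the budget. For $p=p^*$ the walk has mean zero, and the reflection principle gives part 2. For $p>p^*$ it eventually reaches $-j$ with probability $(q^2/p)^j$, which gives part 3. In part 4, test $n-j$ items individually and declare the others defective.

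\section{A weighted Kraft inequality}\label{sec:kraft}

Throughout this section, fix
\[ 0<\alpha<1,\qquad \frac{\sqrt5-1}{2}\le t\le\frac1{\sqrt2}, \]
and write $\varphi(\gamma)=\gamma^\alpha+(1-\gamma)^\alpha$. Set
\[ Z=\varphi(t^2),\quad d=\frac{Z}{\varphi\big(t/(1+t)\big)},\quad u=t^\alpha,\quad v=d(1-t)^\alpha . \]

\begin{theorem}\label{thm:kraft}
Consider any adaptive algorithm on $n$ items, and let $T(\K)$ be the number of tests it uses when the defective set is $\K$. Then
\[ \sum_{\K}u^{n-|\K|}\,v^{|\K|}\,Z^{-T(\K)}\le1, \]
where the sum is over the sets $\K$ that it outputs correctly.
\end{theorem}

\subsection{The potential}

At any stage, call an item \emph{cleared} if it has been in a negative test, \emph{confirmed} if it is the only uncleared item of some positive test, and \emph{open} otherwise. Each positive test with no confirmed item gives an \emph{edge}, namely the set of its open items. Edges have size at least $2$, and may be repeated. A set is \emph{consistent} with the results if it contains every confirmed item, contains no cleared item, and meets every edge. Adding open items to a consistent set keeps it consistent.

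We may skip any test whose result is already determined, and leave cleared items out of pools. So from now on every pool consists of open items and contains no edge.

An edge of size $2$ is a \emph{pair}, and other edges are \emph{large}. A pair is \emph{linked} if it meets another pair, and \emph{isolated} otherwise. An isolated pair may meet large edges. We give weight $0$ to isolated pairs, $1$ to linked pairs and $3$ to large edges, and write $b$ for the total weight.

Define
\[ c=\frac{\alpha(1-\alpha)}2,\quad \xi=1-2t^2,\quad \sigma=\frac{1-t}{1+t},\quad \lambda=e^{1.2c\sigma^2}. \]
Since $t+t^2\ge1$, we have $1/(1+t)\le t$ and $0\le\xi\le\sigma$. Also $c\le1/8$ and $0.029<\sigma^2<0.0558$.

Let $\mu$ be the product measure under which each item is nondefective with probability $t$. If $D$ items are confirmed, the \emph{potential} is
\[ F=\mu(\text{consistent sets})^\alpha\,d^{D}\lambda^{b}. \]

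We will need some estimates on $\varphi$. Write
\[ \varphi(\gamma)=2^{1-\alpha}e^{-\Delta(\delta)},\qquad \delta=|1-2\gamma| . \]
The binomial series gives $e^{-\Delta(\delta)}=1-\sum_{k\ge1}c_k\delta^{2k}$, where $c_1=c$ and $0<c_k\le c/k$. Hence
\begin{equation}\label{eq:Delta}
\frac{\mathrm d\Delta}{\mathrm d(\delta^2)}\ge c\ \text{ for all }\delta,\qquad
\frac{\mathrm d\Delta}{\mathrm d(\delta^2)}\le1.07c\ \text{ for }\delta\le\sigma .
\end{equation}
As $\log d=\Delta(\sigma)-\Delta(\xi)$, it follows that
\begin{equation}\label{eq:d}
0\le\log d\le1.07c(\sigma^2-\xi^2).
\end{equation}
In particular $d\le\lambda$ and $d\le e^{0.03\alpha}$. The latter gives $v\le u$ and $ud\le(3/4)^\alpha$.

\begin{lemma}\label{lem:guess}
If $\K$ is consistent, then
\[ u^{n-|\K|}v^{|\K|}\le(3/4)^{\alpha r}F \]
for some $r\ge0$ such that at most $b+2r$ items are open.
\end{lemma}

\begin{IEEEproof}
Let $\K_0$ be a minimal set of open items of $\K$ that meets every edge. Let $r$ be the number of open items outside $\K_0$. For each $y\in\K_0$, choose an edge that meets $\K_0$ only in $y$. At most $b$ of the chosen edges have positive weight. The rest are isolated pairs, and their other items are distinct and lie outside $\K_0$. So $|\K_0|\le b+r$.

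Suppose $G$ items are cleared. The consistent sets have measure at least $t^G(1-t)^{D+|\K_0|}$, so
\[ F\ge u^Gv^{D+|\K_0|}d^{-|\K_0|}\lambda^b\ge u^Gv^{D+|\K_0|}d^{-r}. \]
On the other hand, $u^{n-|\K|}v^{|\K|}\le u^Gv^{D+|\K_0|}u^r$. The ratio is therefore at most $(ud)^r$.
\end{IEEEproof}

\begin{lemma}\label{lem:step}
Let $F_+$ and $F_-$ be the potentials after a positive and a negative result of the next test. Then $F_++F_-\le ZF$.
\end{lemma}

Initially $F=1$. So Lemma \ref{lem:step} shows that the sum of $Z^{-\text{depth}}F$ over the leaves of the decision tree is at most $1$. With Lemma \ref{lem:guess}, this proves Theorem \ref{thm:kraft}. The rest of the section proves Lemma \ref{lem:step}.

\subsection{The effect of one test}

Let the pool be $\B$, of size $m$. Let $\gamma$ be the $\mu$-probability, given the results so far, that the test is negative. Then
\[ R:=\frac{F_++F_-}{F}=f_+(1-\gamma)^\alpha+f_-\gamma^\alpha , \]
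where $f_+$ and $f_-$ are the factors by which $d^D\lambda^b$ changes. We must show that $R\le Z$. Let $i\le m$ be the number of isolated pairs that meet $\B$.

\emph{A positive result.} If $m\ge3$, then $f_+=\lambda^3$. If $m=2$, then $f_+=1$ when $\B$ meets no pair, and $f_+=\lambda^{1+i}$ otherwise. If $\B=\{x\}$, then $f_+\le d\lambda^{-g}$, where $g$ is the total weight of the edges containing $x$.

\emph{A negative result.} We claim that
\begin{equation}\label{eq:neg}
f_-\le d^{\,i}.
\end{equation}
Further, let $\{x,y\}$ be a pair with $x\in\B$, and let $g$ be the total weight of the other edges containing $y$. We claim that
\begin{equation}\label{eq:neg2}
f_-\le\begin{cases}d^{\,i}\lambda^{-g}&\text{if $\{x,y\}$ is isolated,}\\ d^{\,i+1}\lambda^{-1-g}&\text{if $\{x,y\}$ is linked.}\end{cases}
\end{equation}

To see this, choose for each newly confirmed item $y'$ an edge $e$ with $e\setminus\B=\{y'\}$, taking $\{x,y\}$ for $y$. No chosen edge contains a second newly confirmed item. Now delete all edges that contain a newly confirmed item. This raises the weight of no remaining edge. Each newly confirmed item contributes a factor $d$, and all but at most $i$ of the chosen edges contribute a factor $\lambda^{-1}$ or less. The other edges containing $y$ contribute $\lambda^{-g}$.

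The surviving edges that meet $\B$ are all large, and we shrink them one at a time. One that becomes a pair loses its weight of $3$ and creates at most three linked pairs, itself included. So shrinking does not increase $b$. Since $d\le\lambda$, both claims follow.

\emph{The probability $\gamma$.} Call a pair $\{x,y\}$ with $x\in\B$ \emph{pendant} if $y$ is in no other edge. If there are $j$ disjoint pendant pairs, then
\begin{equation}\label{eq:gamma}
\gamma\le t^m(1+t)^{-j}\le t^{m+j}.
\end{equation}
Indeed, start from a consistent set that avoids $\B$. We may put each of these pairs in any of its three nonempty states, and add any of the other items of $\B$. The resulting sets are consistent, and their total measure is $t^{-m}(1+t)^j$ times that of the starting set. Different starting sets give disjoint families.

Next suppose that $m=2$, that $\{x,y\}$ is a pair with $x\in\B$, and that $y$ is in exactly one other edge $e$, which is large. Then
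\begin{equation}\label{eq:gamma2}
\gamma\le\frac{t^2}{1+t-t^3}\le0.74\,t^2 .
\end{equation}
To prove this, let $N$ be the measure of the consistent sets that avoid $\B$. All of them contain $y$. So the consistent sets containing $y$ have measure at least $N/t^2$, and those containing both $x$ and $y$ have measure at least $N(1-t)/t^2$. Since open items can be added freely, a proportion at least $1-t^2$ of the latter meet $e\setminus\{y\}$. Removing $y$ from these gives consistent sets without $y$, of measure at least $N(1-t^2)/t$. Adding this to $N/t^2$ gives \eqref{eq:gamma2}.

\subsection{Three numerical estimates}

\begin{lemma}\label{lem:num}
There is an absolute constant $\eta>0$ such that $R\le e^{-\eta c}Z$ in each of the following cases:
\begin{enumerate}
\item[a)] $\gamma\le t^2$, $f_+\le\lambda^k$ and $f_-\le(d\lambda^{-2})^k$, with $k\in\{1,2,3\}$;
\item[b)] $\gamma\le0.74t^2$, $f_+\le\lambda^3$ and $f_-\le\lambda^{-1}$;
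\item[c)] $\gamma\le t^{3+k}$, $f_+\le\lambda^3$ and $f_-\le d^{2k}$, with $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Suppose $\gamma\le t^2$, so that $\delta=1-2\gamma\ge\xi$. Suppose also that $f_+\le e^{cX}$ and $f_-\le e^{cY}$. The ratio $R/\varphi(\gamma)$ is an average of $f_+$ and $f_-$, in which $f_+$ has weight between $1/2$ and $(1+\delta)/2$. Hoeffding's lemma \cite{hoeffding} says that $\log\mathbb Ee^{S}\le\mathbb ES+\ell^2/8$ when $S$ lies in an interval of length $\ell$. With \eqref{eq:Delta} and $c\le1/8$, it gives
\begin{multline}\label{eq:master}
\frac1c\log\frac RZ\le\frac{X+Y}2+\frac{\delta\,(X-Y)_+}2\\+\frac{(X-Y)^2}{64}-(\delta^2-\xi^2).
\end{multline}

\emph{Case a.} By \eqref{eq:d}, we may take
\[ X=1.2k\sigma^2,\qquad Y=-k(1.33\sigma^2+1.07\xi^2). \]
Since $\delta\ge\xi$, the right side of \eqref{eq:master} for $k=1,2$ is at most $k/3$ times its value for $k=3$. For $k=3$, maximising over $\delta$ bounds it by
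\[ \tfrac{45}{64}(2.53\sigma^2+1.07\xi^2)^2-0.195\sigma^2-0.605\xi^2 . \]
Using $\xi^2\le\sigma^2<0.0558$, this is at most
\[ \sigma^2(4.51\sigma^2-0.195)-0.345\xi^2 . \]
If $t\ge0.66$, then $\sigma^2<0.042$, and the first term is below $-10^{-4}$. If $t\le0.66$, then $\xi>0.128$, and the expression is below $0.0032-0.0056$.

\emph{Case b.} Take $X=3.6\sigma^2$ and $Y=-1.2\sigma^2$. The right side of \eqref{eq:master} is
\[ \sigma^2(1.2+2.4\delta+0.36\sigma^2)-(\delta^2-\xi^2). \]
This decreases in $\delta$ for $\delta\ge0.26$, so we may take $\delta=1-1.48t^2$, which lies in $[0.26,0.435]$. The first term is then below $2.27\sigma^2$, while
\[ \frac{\delta^2-\xi^2}{\sigma^2}=1.04\,t^2(1+t)^2\,\frac{1-1.74t^2}{(1-t)^2}>2.29 . \]
For the last inequality, the function is log-concave on our interval, because the logarithm of the last fraction has second derivative below $-51+24$. Its values at the two endpoints are $2.39\ldots$ and $2.296\ldots$.

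\emph{Case c.} First let $k=0$ and $\gamma=t^3$, so that $\delta<0.528$. With $X=3.6\sigma^2$ and $Y=0$, the first three terms of \eqref{eq:master} add up to less than $2.77\sigma^2$, while
\[ \frac{\delta^2-\xi^2}{\sigma^2}=4t^2(1+t)^2\Big(1+t-\frac{t^3}{1-t}\Big)>2.9 . \]
This function is again log-concave, with endpoint values $4$ and $2.91\ldots$.

In general, define $\varepsilon$ by $t^{-\alpha\varepsilon}=d^2$. By \eqref{eq:d}, $0\le\varepsilon\le0.18(1-\alpha)$. The hypotheses give $R\le\Psi(\gamma)$, where
\[ \Psi(\gamma)=\lambda^3(1-\gamma)^\alpha+\gamma^\alpha(t^3/\gamma)^{\alpha\varepsilon}. \]
We have just bounded $\Psi(t^3)$. As $\Psi$ is concave, it remains to check that $\Psi'(t^3)\ge0$, or equivalently that
\[ (1-\alpha)\log\frac{1-t^3}{t^3}\ge3\log\lambda-\log(1-\varepsilon). \]
The left side is at least $0.6(1-\alpha)$. The right side is at most $(0.11+0.2)(1-\alpha)$.
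\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:step}}\label{sec:cases}

Let $j\le i$ be the number of isolated pairs that are pendant. If $\{x,y\}$ is an isolated pair with $x\in\B$ and is not pendant, then $y$ is in a large edge.

\emph{Pools of size $m\ge3$.} Put $k=m+j-3$, so that $\gamma\le t^{3+k}$ by \eqref{eq:gamma}. If $j=i$, then $f_-\le d^j$ by \eqref{eq:neg}. If $j<i$, then $f_-\le d^m\lambda^{-3}\le d^{m-3}$ by \eqref{eq:neg2}. Either way $f_-\le d^k$, so case c of Lemma \ref{lem:num} applies.

\emph{Pools of size $2$.} Here $\gamma\le t^2$, and there are five possibilities.
\begin{enumerate}
\item $\B$ meets no pair. Then $f_+=1$ and $f_-\le1$, so $R\le\varphi(\gamma)\le\varphi(t^2)=Z$.
\item $i=0$, and $\B$ meets a linked pair. Then $f_+=\lambda$. If that pair is pendant, then $\gamma\le t^3$ and $f_-\le1$, which is case c. If not, \eqref{eq:neg2} gives $f_-\le d\lambda^{-2}$, which is case a.
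\item $i=j=1$. Then $\gamma\le t^3<1/2$, $f_+=\lambda^2$ and $f_-\le\lambda$. Hence $R\le\lambda^3(1-\gamma)^\alpha+\gamma^\alpha$, and case c bounds this.
\item $i=j=2$. Then $\gamma\le t^4$ and $f_-\le d^2$, which is case c.
\item $j<i$. Take an isolated pair $\{x,y\}$ with $x\in\B$ that is not pendant. If $y$ is in exactly one large edge, then \eqref{eq:gamma2} holds and $f_-\le d^2\lambda^{-3}\le\lambda^{-1}$, which is case b. Otherwise $f_-\le d^{\,i}\lambda^{-6}$, which is case a with $k=1+i$.
\end{enumerate}

\emph{Individual tests.} Let $\B=\{x\}$. There are three possibilities.
\begin{enumerate}
\item $x$ is in no edge. Then $R=t^\alpha+d(1-t)^\alpha$. We apply \eqref{eq:master} with the two results interchanged, taking $X=0$, $Y=1.07(\sigma^2-\xi^2)$ and $\delta=2t-1\ge\sigma$. This gives
\begin{equation}\label{eq:fresh}
\log(R/Z)\le-0.46c(\sigma^2-\xi^2)\le0 .
\end{equation}
\item $x$ is in a pendant pair. Then $\gamma\le t/(1+t)$ and $f_+,f_-\le d$. So $R\le d\,\varphi\big(t/(1+t)\big)=Z$.
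\item $x$ is in an edge, but in no pendant pair. If $x$ is in a linked pair, then $f_+,f_-\le d/\lambda$. If it is in an isolated pair, then $f_+\le d$ and $f_-\le d\lambda^{-3}$. If it is only in large edges, then $f_+\le d\lambda^{-3}$ and $f_-\le1$. Now H\"older's inequality gives
\[ R\le\big(f_+^{1/(1-\alpha)}+f_-^{1/(1-\alpha)}\big)^{1-\alpha}. \]
The number $s=\lambda^{1/(1-\alpha)}$ lies in $[1,1.04]$, so $1+s^{-3}\le2/s$. In all three situations, then,
\[ R\le2^{1-\alpha}d/\lambda=Ze^{\Delta(\sigma)}/\lambda\le e^{-0.13c\sigma^2}Z . \]
\end{enumerate}
This proves Lemma \ref{lem:step}, and so Theorem \ref{thm:kraft}. \hfill\IEEEQED

\section{Converses}

\subsection{The strong converse and its exponent}\label{sec:params}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exp}]
The bound \eqref{eq:main} is trivial for $z=1$, so let $z\in[z_-,z_+]$ with $z<1$. Put
\[ u=q/\rho,\qquad v=p/\rho,\qquad w=zv(1+u). \]
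We show that this choice fits Section \ref{sec:kraft}. Equation \eqref{eq:rho} says that $u^2+w=1/z>1$.

Evaluating both sides of \eqref{eq:rho} at $q\sqrt{2z}$ shows that $z\ge z_-$ implies $\rho\ge q\sqrt{2z}$. Hence $u^2\le1/(2z)<1$ and $u^2\le w$. Evaluating them at $z$ shows that $\rho\ge z$, because $(1-z)(q^2-pz)\ge0$. Hence $zp(1+u)\le zp+pq\le q$, which says that $w\le u$.

There is therefore an $\alpha\in(0,1)$ with $u^{2/\alpha}+w^{1/\alpha}=1$. Let $t=u^{1/\alpha}$. Then $t^2\le1-t^2\le t$, so $t$ is in the required interval. Moreover $Z=u^2+w=1/z$ and
\[ d(1-t)^\alpha=\frac{Z(1-t^2)^\alpha}{1+t^\alpha}=\frac{w}{z(1+u)}=v . \]

The prior probability of $\K$ is $\rho^nu^{n-|\K|}v^{|\K|}$, so Theorem \ref{thm:kraft} gives \eqref{eq:main}. Together with \eqref{eq:ach}, this proves \eqref{eq:exponent}.

Finally, let $a<A$. If $p\le p^*$, then $\rho(1)=1$ and $\rho'(1)=A$, so $a\log z-\log\rho(z)>0$ for $z$ just below $z_+=1$. If $p>p^*$, its value at $z_+$ is $(1-a)\log(p/q^2)>0$. In both cases \eqref{eq:main} decays exponentially.
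\end{IEEEproof}

\subsection{Above Ungar's cutoff}

For $p^*<p<1/2$, taking $z=\rho=q^2/p$ in \eqref{eq:main} completes part 3 of Theorem \ref{thm:second}.

Now let $p\ge1/2$. Consider a leaf of the decision tree reached by $k$ negative and $\ell$ positive results, where $k+\ell\le T$. At least $k$ items are cleared, so every consistent set has probability at most
\[ q^kp^{n-k}\le p^{n-T}q^kp^{\ell}. \]
The numbers $q^kp^\ell$ sum to $1$ over the leaves, which completes part 4.

\subsection{At and below Ungar's cutoff}

The bound \eqref{eq:main} alone does not give the Gaussian limits. We use the slack in Lemma \ref{lem:step} to show that a successful algorithm must nearly always make the tests of Algorithm \ref{alg} (or, at $p^*$, individual tests). We then show that its few other tests save only $o(\sqrt n)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:second}, parts 1 and 2]
Only the upper bounds remain. Fix a large $K$, and put $h=K/\sqrt n$ and $z=e^{-h}$. Choose the parameters as in Section \ref{sec:params}. As $n\to\infty$ we have $\alpha\to1$ and $t\to q$. Since $\log Z=h$, the constant $c$ is of order $h$. Implied constants may depend on $p$, $\beta$ and $K$.

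Let $L=\lceil2\log n/\log(1/q)\rceil$. A pool with more than $L$ open items is negative with conditional probability at most $n^{-2}$. So we may skip such tests and pretend they were positive, which changes the success probability by $o(1)$. We may also assume that the output is consistent with the tests performed.

Call a pair \emph{lone} if it meets no other edge. The following tests are \emph{standard}:
\begin{itemize}
\item type 1: a test of two items, neither of which is in an edge;
\item type 2: an individual test of an item of a lone pair;
\item type 3, only when $p=p^*$: an individual test of an item in no edge.
\end{itemize}
All other tests are \emph{exceptional}. We regard the output as a final exceptional step, which classifies all open items and removes all edges.

\emph{Step 1: there are few exceptional tests.} Let $I$ be the sum of the sizes of the large edges, and replace $F$ by $Fe^{\eta cI/(2L)}$. Only pools of size at least $3$ can increase $I$, and for them the new factor uses at most half the slack of Lemma \ref{lem:num}. So Lemmas \ref{lem:guess} and \ref{lem:step} still hold.

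We claim that every exceptional test now has $R\le e^{-\eta'c/L}Z$, for a constant $\eta'>0$. Section \ref{sec:cases} already gives this, except in three situations:
\begin{itemize}
\item A pool of size $2$ meets a large edge but no pair. If $\gamma\le t^3$, then case c of Lemma \ref{lem:num} applies. Otherwise the term $\gamma^\alpha$ is bounded below, and a negative result reduces $I$.
\item An item is tested individually, and is in a pendant pair and in another edge. Then $f_+\le d/\lambda$ rather than $d$, and $\gamma<1/2$.
\item An item in no edge is tested individually, and $p<p^*$. Then $\sigma^2-\xi^2$ is bounded away from $0$ in \eqref{eq:fresh}.
\end{itemize}
In each situation the claim follows.

After $k$ tests, let $W$ be $z^kF$ divided by the prior probability of the results so far. Each test multiplies $W$ by a factor with conditional mean $R/Z\le1$. At the output, after $T'\le T$ tests, set $W=z^{T'}\rho^{-n}$ if the output is correct, and $W=0$ if not. By Lemma \ref{lem:guess}, this last factor has conditional mean at most $(3/4)^{\alpha r}$. So if there are $J$ exceptional tests, then
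\[ \mathbb E\big[We^{\eta'cJ/L}(4/3)^{\alpha r}\big]\le1 . \]

Since $\log\rho=-Ah+O(h^2)$, on success $W$ is bounded below by a positive constant. By Markov's inequality, outside an event of probability $o(1)$, success implies
\begin{equation}\label{eq:few}
J=O(\sqrt n\log^2n),\qquad r=O(\log n).
\end{equation}

Let $C$ be the number of items classified in exceptional steps. Let $\Lambda$ be the net change in the number of lone pairs over those steps. An item can come to lie in an edge that is not lone only by being in an exceptional pool, or in a lone pair that meets one. This accounts for at most $2L$ items per exceptional test. Also $b\le3J$, so at most $3J+2r$ items are open at the output. Thus \eqref{eq:few} gives
\[ C+|\Lambda|=O(LJ+r)=o(n). \]

\emph{Step 2: the exceptional steps save little.} Put $\omega=w/(1-q^2)$. From the formula for $w$,
\[ \log\omega=-\kappa h+O(h^2),\qquad \kappa=1-A\,\frac{1+2q}{1+q}. \]
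A standard test involves only items that are independent of all the others. If it classifies $\ell$ items and changes the number of lone pairs by $\ell'$, direct calculation shows that it multiplies $W$ by $z\rho^{-\ell}\omega^{\ell'}$.

Let $U$ be the product of the factors of $W$ over the exceptional steps alone. Each has conditional mean at most $1$, so $\mathbb EU\le1$. There are no lone pairs at the start or at the end, so on success $U=z^J\rho^{-C}\omega^{\Lambda}$. When \eqref{eq:few} also holds,
\[ \log U=-h(J-AC+\kappa\Lambda)+o(1). \]
By Markov's inequality, outside an event of probability $e^{-\sqrt K}+o(1)$, success implies
\begin{equation}\label{eq:exc}
J-AC+\kappa\Lambda\ge-2\sqrt{n/K}.
\end{equation}

\emph{Step 3: the standard tests.} Let $M$ be the sum of $1-A\ell+\kappa\ell'$ over the standard tests, so that
\begin{equation}\label{eq:split}
T'-An=M+(J-AC+\kappa\Lambda).
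\end{equation}
Tests of type 3 contribute nothing, because $A=1$ at $p^*$. The results of tests of types 1 and 2 can be read off from two independent i.i.d.\ sequences. By the choice of $A$ and $\kappa$, the contributions of both types have mean zero. So $M=S_1(N_1)+S_2(N_2)$, where $S_1,S_2$ are independent centred random walks, and $N_1,N_2$ count the tests of each type.

Since $C+|\Lambda|=o(n)$, the law of large numbers gives $N_2=(1-q^2)N_1+o(n)$. It also shows that these two types classify $(1+q)N_1+o(n)$ items. Hence
\[ N_1=\frac{\theta n}{1+q}+o(n),\qquad N_2=\theta pn+o(n), \]
where $\theta=1$ if $p<p^*$, and $\theta$ is some random number in $[0,1]$ if $p=p^*$. By Donsker's theorem \cite{billingsley}, the process
\[ \frac1{\sqrt n}\Big(S_1\big(\tfrac{\theta n}{1+q}\big)+S_2(\theta pn)\Big),\qquad 0\le\theta\le1, \]
converges in distribution to $\sqrt V B_\theta$, where $B$ is a standard Brownian motion. The variance is $V$ because, in Algorithm \ref{alg}, the contributions in one round add up to the tests used minus $A$ times the items classified.

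Write $\beta_K=\beta+2/\sqrt K$. By \eqref{eq:exc} and \eqref{eq:split}, the limit superior of the success probability is at most $e^{-\sqrt K}$ plus
\[ \begin{cases}\mathbb P\big(\sqrt VB_1\le\beta_K\big)&\text{if }p<p^*,\\[2pt] \mathbb P\big(\min_{0\le\theta\le1}\sqrt VB_\theta\le\beta_K\big)&\text{if }p=p^*.\end{cases} \]
Letting $K\to\infty$ gives $\Phi(\beta/\sqrt V)$ in the first case. In the second, the reflection principle gives $2\Phi(\beta/\sqrt V)$.
\end{IEEEproof}

\end{document}
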